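# How Many Interventions Identify a Nonlinear Mixing? $d-1$ if It Is Analytic, $d$ if It Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchholz et al. (2023) showed that intervening on all $d$ nodes of a latent linear Gaussian causal model identifies a nonlinear mixing up to a linear map. They asked whether $d-1$ interventions are enough. We show that the answer depends on the regularity of the mixing. For real-analytic mixings, interventions on any $d-1$ nodes always suffice, and $d-2$ interventions never do. For smooth mixings and $d\ge3$, the bound $d$ cannot be lowered. Both statements follow from a necessary and sufficient condition that covers every finite set of single-node interventions. At the threshold, the only obstruction is a closed level curve of the likelihood ratios. For generic perfect interventions, we determine exactly which graphs have such a curve. With shifts, a node can be left out if and only if it has at most one descendant.

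## 1 Introduction

Causal representation learning (CRL) tries to recover causally related latent variables $Z\in\mathbb R^d$ from observations $X=f(Z)$. Observational data do not determine a general nonlinear $f$ [7], so much of the theory assumes additional interventional datasets. Each dataset costs an experiment, and it is natural to ask how many are needed.

Buchholz et al. [3] study this problem for linear Gaussian latent models with unknown single-node interventions. Their central result, Theorem 3, identifies $f$ up to a linear map when every node is a target. They give an example where $d-2$ interventions fail, and they leave the case $d-1$ open. They mention weak evidence that it might suffice, since their counterexample with two Gaussian environments needs covariances that single-node interventions do not generally produce [3, Appendix D.1].

The case $d-1$ is delicate for a geometric reason. The data determine the likelihood ratios between environments, and $d-1$ ratios locate a latent point only up to a curve. The question is whether points can slide along these curves without changing any distribution. This depends on the global shape of the curves.

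**Contributions.**

1. We characterize identifiability up to linear maps for every latent model and every finite set of single-node interventions, without genericity or coverage assumptions.
2. We settle the question of [3]. The sharp number of targets is $d-1$ for analytic mixings and, when $d\ge3$, it is $d$ for smooth mixings.
3. We construct a three-node example in which a smooth spurious representation is almost uncorrelated with one latent direction.
4. We classify the graphs on which $d-1$ generic perfect interventions suffice for smooth mixings, with and without shifts.

## 2 Related work

The closest results are those of [3] and of Wendong et al. [16]. The latter work treats nonparametric models with a known graph and known targets. For the empty graph, it shows that $d-1$ interventions identify the variables up to coordinatewise maps and that $d-2$ do not. It also shows that coordinatewise identifiability fails if the omitted node has a parent. Squires et al. [13] prove that recovering the full causal model can require $d$ interventions even under linear mixing. These lower bounds concern individual variables or the graph, so they do not decide identifiability up to linear maps.

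Other results for general mixings use two interventions per node [14, 15] or rank conditions across many environments [11]. Logarithmically many multi-node interventions suffice under linear mixing [8] or with paired samples [5]. Our data are unpaired and our mixings are nonlinear. Analytic mixings have been used in nonlinear ICA together with non-differentiable source densities [9], a mechanism that is absent for Gaussians.

Constructing spurious solutions from measure-preserving flows is an idea of [4] and [3]. In particular, [3, Appendix D.2] rotates along the elliptical level curves of two planar Gaussians with ordered covariances. We show that closed curves also arise from single-node interventions and that they are the only obstruction. Our proofs also use Bochner's averaging argument [2] and initial degenerations from tropical geometry [6].

**Notation.** We write $\mathrm{pa}(j)$ for the parents of $j$. A node is not its own descendant. The class $C^\nu$, for $\nu\in\{1,2,\dots,\infty,\omega\}$, has its usual meaning, with $C^\omega$ denoting real-analytic maps. Throughout, $d\ge2$.

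## 3 Setting

We use the model of [3] without its requirement that every node be a target.

**Assumption 1 (Mixing).** The map $f:\mathbb R^d\to\mathbb R^{d'}$ is a $C^\nu$ embedding.

**Assumption 2 (Latent model).** We have $Z^{(0)}=AZ^{(0)}+D^{1/2}\epsilon$ with $\epsilon\sim N(0,\mathrm{Id})$. Here $D$ is positive diagonal, and $A_{jk}\ne0$ exactly for the edges $k\to j$ of a DAG $G$. Put $B=D^{-1/2}(\mathrm{Id}-A)$.

**Assumption 3 (Interventions).** Each $i$ in a finite set $I$ has a target $t_i$. Let $s_i$ be row $t_i$ of $B$. The variable $Z^{(i)}$ is obtained by replacing the equation $s_i\cdot Z=\epsilon_{t_i}$ with $r_i\cdot Z=\epsilon_{t_i}+\eta_i$. The vector $r_i$ is supported on $\{t_i\}\cup\mathrm{pa}(t_i)$, its entry at $t_i$ is positive, and $(r_i,\eta_i)\neq(s_i,0)$. The intervention is *perfect* if $r_i$ is supported on $t_i$. We call $\eta_i$ its *shift*.

**Definition 1.** A latent model, together with its interventions, is *$C^\nu$-identifiable* if the following holds. Let $f,\tilde f$ be $C^\nu$ mixings with the same image. Let $\tilde Z^{(i)}$ be any second model satisfying Assumptions 2 and 3, with arbitrary graph, targets and parameters. If $f(Z^{(i)})$ and $\tilde f(\tilde Z^{(i)})$ have the same law for all $i\in I\cup\{0\}$, then $h=\tilde f^{-1}\circ f$ is linear.

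As in [3], the two mixings parametrize the same data manifold, so $h$ is a $C^\nu$ diffeomorphism of $\mathbb R^d$. Equality of the images is automatic when they are closed.

Let $p_i$ be the density of $Z^{(i)}$. Then $\ln(p_i/p_0)=-q_i/2+\text{const}$, where
$$q_i(z)=(r_i\cdot z-\eta_i)^2-(s_i\cdot z)^2. \tag{1}$$
Each $q_i$ is nonconstant and is a product of two real affine functions. Write $q=(q_i)_{i\in I}$.

**Definition 2.** The *rank* of the model is $\rho=\max_z\operatorname{rank}Dq(z)$. When $\rho=d-1$, a *loop* is a smoothly embedded circle on which $q$ is constant and $Dq$ has rank $d-1$.

We always have
$$|\{t_i:i\in I\}|\le\rho\le|I|. \tag{2}$$
Indeed, $\partial q_i/\partial z_{t_i}\equiv0$ would force $(r_i,\eta_i)=(s_i,0)$. Choosing one intervention per target, in topological order, therefore gives a triangular minor of $Dq$ that is a nonzero polynomial.

## 4 Main results

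Our first theorem decides identifiability for every model of Section 3.

**Theorem 1.** *Suppose Assumptions 2 and 3 hold.*

- *(a) If $\rho\le d-2$, the model is not $C^\nu$-identifiable for any $\nu$, including $\nu=\omega$.*
- *(b) If $\rho=d-1$, the model is $C^\omega$-identifiable. For $1\le\nu\le\infty$, it is $C^\nu$-identifiable if and only if it has no loop.*
- *(c) If $\rho=d$, the model is $C^\nu$-identifiable for every $\nu$.*

By (2), part (c) contains Theorem 3 of [3]. The analytic class in part (b) includes embeddings computed by networks with tanh, softplus or GELU activations.

Loops do occur, and they can hide an entire latent direction. Consider the fork
$$Z_1=\epsilon_1,\qquad Z_2=Z_1+\epsilon_2,\qquad Z_3=Z_1+\epsilon_3, \tag{3}$$
with two perfect interventions. One sets $Z_2\sim N(-\mu,2)$, and the other sets $Z_3\sim N(\mu,2)$.

**Theorem 2.** *This model has a loop for every $\mu>0$. Moreover, for every $\delta>0$ and all sufficiently large $\mu$, there is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^3$ that preserves all three latent distributions and satisfies, under the observational distribution,*
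$$\big|\operatorname{Corr}\big(3Z_1-Z_2-Z_3,\ v\cdot\Phi(Z)\big)\big|\le\delta\qquad\text{for all }v\ne0.$$

Thus $f\circ\Phi^{-1}$ fits the data exactly, with the correct graph, targets and parameters. Yet no linear readout of its representation explains more than a fraction $\delta^2$ of the variance of $3Z_1-Z_2-Z_3$.

**Corollary 1.** *Let $n_\nu(d)$ be the least $n$ such that every model with at least $n$ distinct targets is $C^\nu$-identifiable. Then*
$$n_\omega(d)=d-1,\qquad n_\nu(d)=\begin{cases}1&d=2,\\ d&d\ge3\end{cases}\quad(1\le\nu\le\infty).$$
*No model with at most $d-2$ interventions is identifiable in any of these classes.*

The next theorem shows that the fork's behavior is typical, and it tells us which node can be omitted.

**Theorem 3.** *Fix a DAG $G$, a node $u$, and $1\le\nu\le\infty$. Apply one perfect intervention to each node other than $u$.*

*(a) For Lebesgue-almost all edge weights, variances and shifts, the model is $C^\nu$-identifiable if and only if $u$ has at most one descendant.*

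*(b) Suppose all shifts are zero. For almost all edge weights and variances, the model is $C^\nu$-identifiable if and only if one of the following holds, possibly vacuously:*

1. *$u$ is the only parent of each of its descendants;*
2. *some descendant of $u$ is the only parent of every other descendant of $u$;*
3. *$u$ has exactly two descendants $v,w$, with $\mathrm{pa}(v)=\{u\}$ and $\mathrm{pa}(w)=\{u,v\}$.*

For example, the root of a generic directed path can be omitted exactly when $d\le2$ with shifts, and exactly when $d\le3$ without them.

**Remark 1.** Two other designs with $d-1$ interventions are always $C^1$-identifiable (Appendix A.5).

- The targets are distinct, and each intervention leaves its target's noise variance unchanged. The graph is arbitrary.
- All interventions target *one* node, and its observational row together with $r_1,\dots,r_{d-1}$ is a basis of $\mathbb R^d$.

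**Proof intuition.** After a linear alignment, $h$ preserves $q$ and the observational law. Suppose $\rho=d-1$. A fixed power $h^N$ then maps almost every level curve to itself, preserving its orientation and its conditional measure. An open curve of finite mass admits no such motion except the identity, whereas a circle can be rotated.

Without loops, this gives $h^N=\mathrm{id}$, and the product structure in (1) forces $h$ to be linear. With loops, there is still an open set of points on unbounded level curves. On that set $h^N$ is the identity, and analyticity extends this to all of $\mathbb R^d$. A smooth map can remain the identity there while rotating the loops.

**Scope.** These are population statements about the mixing. They reduce the nonlinear problem to the linear one, where the limits on graph recovery in [13] still apply.

## 5 Conclusion

The coverage assumption of [3] is sharp for smooth mixings when $d\ge3$, and it can be relaxed by exactly one node for analytic mixings. Closed level curves of the likelihood ratios account for the whole difference. When loops are present, our analytic result relies on unique continuation. It would be useful to know what this costs in sample complexity.

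## A Proof of identifiability up to linear maps

### A.1 General notation

A linear change of latent coordinates preserves the rank, the loops, and the factorization of each $q_i$ into affine functions. In this appendix and in Section B.1, we therefore take the observational laws to be $P_0=N(0,\mathrm{Id})$.

Fix $J\subset I$ with $|J|=\rho$ such that $q_J=(q_i)_{i\in J}$ has rank $\rho$ somewhere. It is then a submersion outside a null algebraic set, so preimages of null sets under $q_J$ are null.

For polynomials $F_1,\dots,F_{d-1}$, their *cross field* $V$ is defined by
$$w\cdot V=\det(\nabla F_1,\dots,\nabla F_{d-1},w)\qquad(w\in\mathbb R^d).$$
It is divergence free, it is orthogonal to every $\nabla F_j$, and $|V|^2=\det(DF\,DF^\top)$. When $\rho=d-1$, we let $V$ be the cross field of $q_J$. In that case $V\cdot\nabla q_i=0$ for all $i\in I$.

Besides Sard's theorem and the coarea formula, we use two classical facts.

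- A subset of $\mathbb R^d$ defined by polynomial equations of degree at most two has at most $M=2\cdot3^{d-1}$ connected components [10].
- For a standard bivariate normal pair, $P(U>\beta,U'>\beta')$ is strictly increasing in the correlation on $[-1,1]$. It is continuous there, and its derivative in the interior is the joint density at $(\beta,\beta')$ [12].

### A.2 Reduction to symmetries

Subtract from $q_i$ its unique critical value if it has one, and its $P_0$-mean otherwise. Call the result $Q_i$. By (1), $Q_i$ is a nonzero multiple of $\ell$, $\ell^2$ or $\ell\ell'$, where $\ell,\ell'$ are affine functions with linearly independent unit gradients. The critical set is, respectively, empty, a hyperplane, or an affine subspace of codimension two.

We call the hyperplanes making up $\{Q_i=0\}$ *walls*. A *symmetry* is a $C^1$ diffeomorphism of $\mathbb R^d$ that preserves $P_0$, every $q_i$, and every open half-space bounded by a wall.

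**Lemma 1.** *For $h$ as in Definition 1, there is an orthogonal $O$ such that $O^{-1}\circ h$ is a symmetry.*

*Proof.* Jacobians cancel in density ratios, so $\tilde q_i\circ h-q_i$ is constant, as observed in [3]. Hence $h$ maps the critical set of $q_i$ onto that of $\tilde q_i$, and $Q_i,\tilde Q_i$ have the same one of the three forms. Evaluating at a critical point, or taking means, gives $\tilde Q_i\circ h=Q_i$.

We claim that $h$ maps walls onto walls. Only the case $\{Q_i=0\}=H\cup H'$ needs an argument. On the dense subset $H\setminus H'$ of $H$, the derivative $Dh$ maps the tangent space of $H$ to that of one of the two walls of $\tilde Q_i$. By continuity and connectedness, it is the same wall throughout $H$. So $h(H)$ lies in that wall. The same argument for $h^{-1}$ gives equality.

List the wall functions as $\ell_j=n_j\cdot z-\beta_j$. Orient their counterparts so that $h$ maps $\{\ell_j>0\}$ onto $\{\tilde\ell_j>0\}$. Comparing the Gaussian measures of these half-spaces gives $\beta_j=\tilde\beta_j$. Comparing their pairwise intersections gives $n_j\cdot n_k=\tilde n_j\cdot\tilde n_k$. Thus some orthogonal $O$ satisfies $\tilde\ell_j\circ O=\ell_j$ for all $j$.

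The map $\psi=O^{-1}\circ h$ preserves $P_0$ and the half-spaces. Also $\tilde Q_i\circ O=\kappa_iQ_i$ for a constant $\kappa_i$, so $\kappa_i\,Q_i\circ\psi=Q_i$. Since $\psi$ preserves the sign of $Q_i$, we have $\kappa_i>0$. Integrating absolute values against $P_0$ gives $\kappa_i=1$. ∎

### A.3 Symmetries of finite order

**Lemma 2.** *Let $\rho\ge d-1$ and $N=2\cdot M!$, and let $\psi$ be a symmetry. If $\rho=d$, then $\psi^N=\mathrm{id}$. If $\rho=d-1$, then $\psi^N(z)=z$ for almost every $z$ that lies on a noncompact component of a level set of $q_J$.*

*Proof.* The map $\psi$ permutes the at most $M$ components of each level set of $q_J$, so $\psi^N$ preserves each component. If $\rho=d$, the components of regular level sets are points. Sard's theorem and continuity then give the claim.

Let $\rho=d-1$ and $Y=V/p_0$. Differentiating $q_J\circ\psi=q_J$ gives
$$D\psi\,V=(\det D\psi)\,V\circ\psi.$$
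Preservation of $P_0$ gives $p_0=(p_0\circ\psi)|\det D\psi|$. Therefore $D\psi\,Y=\pm Y\circ\psi$ with a constant sign. Since $N$ is even, $\psi^N$ preserves $Y$.

By the coarea formula,
$$\int_{\mathbb R^{d-1}}\left(\int_{q_J^{-1}(c)}\frac{ds}{|Y|}\right)dc=\int p_0=1.$$
So almost every $c$ is a regular value for which the inner integral is finite. Let $\Gamma$ be a noncompact component of such a level set.

The field $Y$ is tangent to $\Gamma$ and nowhere zero on it. Hence a maximal integral curve $\zeta:(t_-,t_+)\to\Gamma$ is a bijection, and
$$t_+-t_-=\int_\Gamma\frac{ds}{|Y|}<\infty.$$
Now $\psi^N\circ\zeta$ is another maximal integral curve with image $\Gamma$. It therefore equals $\zeta(\cdot+\tau)$ for some $\tau$, and translation by $\tau$ preserves $(t_-,t_+)$. This interval is bounded, so $\tau=0$. ∎

**Lemma 3.** *Let $\rho\ge d-1$. If every $C^\nu$ symmetry has finite order, then every $C^\nu$ symmetry is linear.*

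*Proof.* We start with Bochner's argument. Suppose $\psi^n=\mathrm{id}$. The set
$$E=\{z:\psi(z)=z,\ D\psi(z)=\mathrm{Id}\}$$
is closed. Near a point of $E$, the map $F=\sum_{j=0}^{n-1}\psi^j$ is injective by the inverse function theorem. Since $F\circ\psi=F$, we get $\psi=\mathrm{id}$ near that point. So $E$ is also open.

A matrix of finite order whose eigenvalues are all positive is the identity. Hence $\psi=\mathrm{id}$ as soon as $\psi$ has a fixed point at which all eigenvalues of $D\psi$ are positive.

Each $\nabla q_i$ lies in the span of the wall normals, so this span has dimension at least $d-1$. Moreover, $\ell_j\circ\psi$ has the same sign as $\ell_j$. Thus
$$d(\ell_j\circ\psi)\text{ is a positive multiple of }d\ell_j\text{ at every point of }\{\ell_j=0\}. \tag{4}$$

If the normals span $\mathbb R^d$, choose $d$ walls with independent normals. Their common point is fixed. By (4), the eigenvalues there are positive, so $\psi=\mathrm{id}$.

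Otherwise, choose $d-1$ walls with independent normals. They meet in a $\psi$-invariant line $L$. The orthogonal reflection $R$ that fixes the span of the normals is a linear symmetry and reverses $L$. Replacing $\psi$ by $R\psi$ if needed, we may assume that $\psi$ is increasing on $L$. An increasing bijection of a line that has finite order is the identity. So $\psi$ fixes $L$ pointwise, and (4) again shows that all eigenvalues there are positive. The original $\psi$ is therefore $\mathrm{id}$ or $R$. ∎

### A.4 Unbounded level curves always exist

**Lemma 4.** *Let $F=(F_1,\dots,F_{d-1})$ have rank $d-1$ somewhere, where each $F_i=a_ib_i$ is a product of real affine functions on $\mathbb R^d$. Then there is a nonempty open set all of whose points lie on unbounded components of level sets of $F$.*

*Proof.* We read off growth rates from a complex branch at infinity, and then construct real branches with the same rates.

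*A complex branch.* Let $K\subset\mathbb R$ be the countable field generated by the coefficients of all $a_i,b_i$. Choose $z^*\in\mathbb R^d$ with coordinates algebraically independent over $K$, and put $c=F(z^*)$. Then $DF(z^*)$ has rank $d-1$.

The $c_i$ are algebraically independent over $K$. Indeed, a relation $P(c)=0$ gives $P\circ F\equiv0$, and the image of $F$ has interior points. In particular, every $c_i$ is nonzero.

The irreducible component of $\{z\in\mathbb C^d:F(z)=c\}$ through $z^*$ is an affine curve. Expanding along one of its branches at infinity embeds its coordinate ring in the Laurent series field $\mathbb C((\tau))$, and some coordinate has a pole. A nonzero affine function with coefficients in $K$ does not vanish at $z^*$, so it has finite order in $\tau$. From $a_ib_i=c_i$ we get
$$\operatorname{ord}a_i+\operatorname{ord}b_i=0. \tag{5}$$

*Rescaling.* Order defines a filtration of the $K$-vector space of affine functions. Choose a basis $1,y_1,\dots,y_d$ adapted to it, so that each affine function $a$ is a combination of basis elements of order at least $\operatorname{ord}a$. Put $w_j=\operatorname{ord}y_j$. Some $w_j$ is negative.

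Use $y$ as affine coordinates, and write $\tau^wy=(\tau^{w_1}y_1,\dots,\tau^{w_d}y_d)$. By the choice of basis, $\tau^{-\operatorname{ord}a}a(\tau^wy)$ is a polynomial in $(\tau,y)$ over $K$. By (5), so is each component of
$$H(\tau,y)=F(\tau^wy).$$

Along the branch, each $\tau^{-w_j}y_j$ is a power series. Setting $\tau=0$ gives $H(0,y^*)=c$ for some $y^*\in\mathbb C^d$. The components of $H(0,\cdot)$ are therefore algebraically independent over $K$. By the Jacobian criterion, some maximal minor of $D_yH(0,\cdot)$ is a nonzero polynomial.

*Real branches.* Choose a real point $y^\circ$ at which this minor and all coordinates are nonzero. Let $y_k$ be the variable omitted from the minor. The map $(\tau,y)\mapsto(\tau,H(\tau,y),y_k)$ is a diffeomorphism from a neighborhood $\mathcal U$ of $(0,y^\circ)$ onto a box. We take $\mathcal U$ so small that all $|y_j|$ are bounded away from zero on it.

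Start at any $(\tau_0,y)\in\mathcal U$ with $\tau_0>0$. Decrease $\tau$ to zero while keeping $H$ and $y_k$ fixed. The resulting path $\tau^wy(\tau)$ stays in one level set of $F$. It tends to infinity because some $w_j<0$. For a fixed small $\tau_0$, the starting points $\tau_0^wy$ form a nonempty open set. ∎

### A.5 Proof of the positive statements in Theorem 1

By Lemmas 1 and 3, it suffices to show that every $C^\nu$ symmetry $\psi$ satisfies $\psi^N=\mathrm{id}$.

*Case $\rho=d$.* This is Lemma 2.

*Case $\rho=d-1$, $\nu=\omega$.* By Lemmas 2 and 4 and continuity, $\psi^N$ is the identity on a nonempty open set. It is analytic, so it is the identity everywhere.

*Case $\rho=d-1$, no loop.* A compact component of a regular level set of $q_J$ is a circle tangent to $V$. All $q_i$ are constant on it, so it would be a loop. Hence almost every level set of $q_J$ has no compact component. Lemma 2 and continuity give $\psi^N=\mathrm{id}$. ∎

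We record a simple way to exclude loops.

**Lemma 5.** *Every component of every level set of $(x_j^2-x_0^2)_{j=1}^k$ in $\mathbb R^{k+1}$ is unbounded.*

*Proof.* From a point $x$, follow $x_j(s)=\pm\sqrt{x_j^2+s}$ for $0\le j\le k$ and $s\ge0$, with signs matching those of $x$. ∎

*Proof of Remark 1.* In both designs $\rho=d-1$. By the last case above, it suffices that almost every level set has no compact component.

In the first design, the factor $(r_i-s_i)\cdot z-\eta_i$ of $q_i$ depends only on the parents of $t_i$. So an equation $q_i=c_i\ne0$ determines $z_{t_i}$ from its parents. The coordinate of the omitted node is then injective on the level set, which therefore contains no circle.

In the second design, let $s$ be the observational row. Apply Lemma 5 in the coordinates $x_0=s\cdot z$ and $x_i=r_i\cdot z-\eta_i$. ∎

## B Counterexamples

### B.1 Proof of the negative statements in Theorem 1

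We use the flow method of [3, 4]. Let $V$ be divergence free with $V\cdot\nabla q_i=0$ for all $i$. Let $g$ be smooth with $V\cdot\nabla g=0$. Then $Y=gV/p_0$ satisfies
$$\operatorname{div}(p_iY)=V\cdot\nabla(g\,p_i/p_0)=0\qquad(i\in I\cup\{0\}). \tag{6}$$
If $Y$ is complete, its flow $\Phi_t$ preserves every latent law by Liouville's theorem [1]. So $f$ and $f\circ\Phi_t^{-1}$ generate the same data. It remains to make $\Phi_t$ nonlinear.

*Case $\rho\le d-2$.* From the $q_i$ and $|z|^2$, select a maximal family with generically independent gradients. It has at most $d-1$ members. Complete it with coordinate functions to $d-1$ such functions, and let $V\not\equiv0$ be their cross field. Then $V$ annihilates $|z|^2$ and every $q_i$.

Take $g=|z|^2p_0$, so that $Y=|z|^2V$. This polynomial field is tangent to spheres, so its flow is complete and analytic. The field vanishes to second order at the origin, so $\Phi_t(0)=0$ and $D\Phi_t(0)=\mathrm{Id}$. For small $t\neq0$, the map $\Phi_t$ is not the identity. It is therefore not linear.

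*Case $\rho=d-1$, with a loop $\Gamma\subset q^{-1}(c)$.* By the constant rank theorem, $\Gamma$ is open in $q^{-1}(c)$. In particular, it is a component of this level set. Choose a bounded open set $U\supset\Gamma$ with $\overline U\cap q^{-1}(c)=\Gamma$. Choose a smooth function $\chi$ with $\chi(c)=1$ that vanishes near the compact set $q(\partial U)$.

The function $g=\mathbf 1_U\,\chi(q)$ is smooth and compactly supported, and $V\cdot\nabla g=0$. Also $Y\not\equiv0$, because $V\neq0$ on a dense set. For small $t\ne0$, the map $\Phi_t$ is the identity outside a compact set but not everywhere. So it is not linear. This completes the proof of Theorem 1. ∎

### B.2 Proof of Theorem 2

*The loops.* Put $y_2=(z_2-2z_1-\mu)/\sqrt2$ and $y_3=(z_3-2z_1+\mu)/\sqrt2$. Then
$$
\begin{aligned}
q_2&=\tfrac12(z_2+\mu)^2-(z_2-z_1)^2=(z_1+\mu)^2-y_2^2,\\
q_3&=\tfrac12(z_3-\mu)^2-(z_3-z_1)^2=(z_1-\mu)^2-y_3^2.
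\end{aligned}
$$
Let $\Delta=\{(c_2,c_3)\in(0,\infty)^2:\sqrt{c_2}+\sqrt{c_3}<2\mu\}$. For $c\in\Delta$, the set $\Gamma_c=\{q=c,\ |z_1|<\mu\}$ consists of four arcs over the interval
$$-\mu+\sqrt{c_2}\le z_1\le\mu-\sqrt{c_3},$$
one for each choice of signs of $(y_2,y_3)$. The two signs of $y_2$ meet at the left endpoint, and the two signs of $y_3$ meet at the right endpoint. So the arcs form a single circle.

The gradients of $q_2,q_3$ are independent on $\Gamma_c$, because $z_1\ne\pm\mu$ and $y_2,y_3$ never vanish together. Thus $\Gamma_c$ is a loop.

*The flow.* All limits below are as $\mu\to\infty$, and $P_0$ is the observational law of (3). The open set $L=\bigcup_{c\in\Delta}\Gamma_c$ eventually contains any given ball, because $q_j/\mu^2\to1/2$ locally uniformly.

Choose a smooth $\chi\ge0$ with compact support in $\Delta$ such that $L'=L\cap\{\chi(q)>0\}$ satisfies $P_0(L')\to1$. The function $g=\mathbf 1_L\,\chi(q)$ has compact support in $L$. Let $\Phi_t$ be the corresponding flow from (6). It fixes every point outside $L'$, and each loop in $L'$ is one periodic orbit.

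*The likelihood ratios say little about one direction.* Let $W=3z_1-z_2-z_3$. Under $P_0$, it equals $\epsilon_1-\epsilon_2-\epsilon_3$, which is independent of $(z_2,z_3)$. The flow preserves the functions
$$U_2=\frac{q_2-\mu^2/2}{\mu},\qquad U_3=-\frac{q_3-\mu^2/2}{\mu}.$$
Each $U_j-z_j$ is a fixed quadratic form divided by $\mu$. Hence $(W,U_2,U_3)$ converges in $C^1$ on compact sets to the invertible linear map $(W,z_2,z_3)$.

By change of variables, the law of $(W,U_2,U_3)$ under $P'=P_0(\cdot\mid L')$ converges in total variation to the law of $(W,z_2,z_3)$ under $P_0$. The fourth moments of $W$ under $P'$ stay bounded. Therefore
$$E'\big|E'[W\mid q]\big|=\sup_{|\varphi|\le1}E'[W\varphi(U_2,U_3)]\to0.$$
Interpolating with the fourth moment gives $E'\big[E'[W\mid q]^2\big]\to0$.

*Choosing the time.* The time average of $W\circ\Phi_t$ equals $W$ outside $L'$. On $L'$ it is a function of $q$, and it equals $E'[W\mid q]$ because the flow preserves $P'$ and $q$. Consequently,
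$$\lim_{T\to\infty}\frac1T\int_0^TE[W\,(W\circ\Phi_t)]\,dt=P_0(L')\,E'\big[E'[W\mid q]^2\big]+E[W^2\mathbf 1_{\mathbb R^3\setminus L'}]=o(1).$$
The integrand is continuous in $t$ and equals $3$ at $t=0$. By the intermediate value theorem, we can choose $t=t(\mu)$ with $E[W\,(W\circ\Phi_t)]=o(1)$.

For $j=2,3$, invariance of $U_j$ gives
$$\|z_j\circ\Phi_t-z_j\|_{L^2(P_0)}\le2\|z_j-U_j\|_{L^2(P_0)}=o(1).$$
So $E[W\,(z_j\circ\Phi_t)]=o(1)$ as well. The three functions $(W,z_2,z_3)\circ\Phi_t$ span the linear functions of $\Phi_t(z)$, and their covariance matrix is fixed and nonsingular. The correlations thus tend to zero uniformly in $v$. ∎

### B.3 Proof of Corollary 1

Theorem 1 and (2) give the last assertion, the equality $n_\omega(d)=d-1$, and the bounds $d-1\le n_\nu(d)\le d$.

For $d=2$, a nonempty level set of (1) is a hyperbola or a union of at most two lines. It contains no circle, so there is no loop.

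For $d\ge3$, add $d-3$ isolated nodes to (3) and apply a pure shift to each. The resulting model has $d-1$ targets and rank $d-1$. The product of $\Gamma_c$ with a point is a loop. ∎

## C From loops to the graphical criterion

### C.1 An auxiliary lemma

In the fork, the equation for $q_3$ cuts a compact arc out of a level curve of $q_2$ and doubles it. Such arcs surround local maxima, which the next lemma provides.

**Lemma 6.** *Let $k\ge1$, and let $\ell=\gamma+\sum_{j=0}^k\alpha_jx_j$ be nonconstant and not a multiple of a coordinate. If $k=1$, assume $\alpha_0\alpha_1=0$. If $k=2$, assume that $\ell$ is not a multiple of any $x_0\pm x_1\pm x_2$. Then $|\ell|$ has a strict local maximum along some level curve of $(x_j^2-x_0^2)_{j=1}^k$, at a point where this map has rank $k$.*

*Proof.* The family of level curves is invariant under permutations of the coordinates. The rank is $k$ wherever at most one coordinate vanishes.

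*Some coefficient vanishes.* Relabel so that $\alpha_0=0$ and $\alpha_1\ne0$. Take $p=(0,p_1,\dots,p_k)$ with $p_1,\dots,p_k\ne0$. Near $p$, the curve is $x_j=\operatorname{sgn}(p_j)\sqrt{p_j^2+x_0^2}$, and
$$\ell=\ell(p)+\frac{x_0^2}{2}\sum_{j\ge1}\frac{\alpha_j}{p_j}+O(x_0^4).$$
Since $\ell$ is not a multiple of $x_1$, we can choose $p_2,\dots,p_k$ with $\gamma+\sum_{j\ge2}\alpha_jp_j\ne0$. For small $p_1$ of the appropriate sign, $\ell(p)$ and $\sum_j\alpha_j/p_j$ have opposite signs. This gives the maximum.

*No coefficient vanishes.* Then $k\ge2$. Through a point $p$ with nonzero coordinates, parametrize the curve by $x_j(s)=\operatorname{sgn}(p_j)\sqrt{p_j^2+2s}$. Put $w_j=\alpha_j/p_j$ and $C(w)=\sum_jw_j^3/\alpha_j^2$. At $s=0$,
$$\ell=\gamma+\sum_j\frac{\alpha_j^2}{w_j},\qquad \ell'=\sum_jw_j,\qquad \ell''=-C(w).$$
We need a point of the hyperplane $\Sigma=\{\sum_jw_j=0\}$ with nonzero coordinates and $\ell\,C>0$.

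Suppose $\gamma\ne0$. The cubic $C$ is odd. It is not identically zero on $\Sigma$, because eliminating $w_k$ produces the term $-3w_0^2w_1/\alpha_k^2$. Choose $w\in\Sigma$ with nonzero coordinates and $\gamma C(w)>0$, and multiply it by a large positive number.

Suppose $\gamma=0$. We can arrange that $C\not\equiv0$ on $\Sigma\cap\{w_0=0\}$. For $k\ge3$, this follows from the term $-3w_1^2w_2/\alpha_k^2$. For $k=2$, the hypothesis lets us relabel so that $|\alpha_1|\ne|\alpha_2|$, and the restriction is $(\alpha_1^{-2}-\alpha_2^{-2})w_1^3$.

Choose a point of $\Sigma\cap\{w_0=0\}$ at which $C$ and $w_1,\dots,w_k$ are nonzero. Perturb it within $\Sigma$ so that $w_0$ is small and has the sign of $C$. Then $\alpha_0^2/w_0$ dominates $\ell$, so $\ell\,C>0$. ∎

### C.2 Proof of Theorem 3

Here $\rho=d-1$ by (2). By Theorem 1, we must decide whether there is a loop.

**Normal form.** Index the interventions by their targets. For $j\ne u$, let $m_j=\sum_kA_{jk}z_k$. Let $\mu_j$ be the new mean of $Z_j$, and let $\theta_j$ be its old noise standard deviation divided by the new one. We use $(A,D,\theta,\mu)$ as parameters, which does not change the null sets. Zero shifts correspond to $\mu=0$.

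We may assume $\theta_j\ne1$. Put
$$g_j=m_j-\mu_j,\qquad y_j=(\theta_j-\theta_j^{-1})(z_j-\mu_j)+\theta_j^{-1}g_j.$$
Expanding the squares gives
$$D_{jj}\,q_j=\theta_j^2(z_j-\mu_j)^2-(z_j-m_j)^2=\frac{\theta_j^2}{\theta_j^2-1}\,(y_j^2-g_j^2). \tag{7}$$
In particular, $\partial q_j/\partial z_j$ is a nonzero multiple of $y_j$.

Label the descendants of $u$ as $1,\dots,n$ in topological order. Let $S$ be the set of remaining nodes other than $u$. It is closed under taking parents. Given the parents of $j$, the equation $q_j=c_j$ has at most two solutions $z_j$. Hence $z_S$ is constant on each component of a level set of $q$.

For $n=0$, such a component is a line. For $n=1$, it lies in a hyperbola or a pair of lines. Neither case has a loop, so assume $n\ge2$.

Let $a=y_1+g_1$ and $b=y_1-g_1$. By (7), their linear parts in $(z_u,z_1)$ are proportional to the two vectors $(\mp A_{1u},\theta_1\pm1)$. The linear part of $g_2$ in these variables is nonzero and does not depend on $\theta_1$. After excluding at most two values of $\theta_1$, we can therefore write
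$$g_2=\alpha a+\beta b+\gamma_2(z_S),\qquad\alpha\beta\ne0,$$
with $\gamma_2$ affine. Put $x_0=\alpha a+\beta b$ and $x_1=\alpha a-\beta b$.

Let $k\in\{1,\dots,n\}$ be the largest index such that $g_j=\lambda_jx_0$, for a constant $\lambda_j$, for all $2\le j\le k$. These constants are nonzero, and we put $x_j=y_j/\lambda_j$. For fixed $z_S$, the functions $x_0,\dots,x_k$ are affine coordinates on the space of $(z_u,z_1,\dots,z_k)$. For $1\le j\le k$, the function $q_j$ is a nonzero multiple of $x_j^2-x_0^2$.

If $k=n$, Lemma 5 shows that no level set has a compact component. So there is no loop.

**Constructing a loop when $k<n$.** Write
$$g_{k+1}=\sum_{j=0}^k\alpha_jx_j+\gamma(z_S).$$
The $\alpha_j$ are not all zero, because $k+1$ is a descendant of $u$. If $k=1$, then $(\alpha_0,\alpha_1)=(1,0)$.

Call an affine function on $\mathbb R^d$ *exceptional* if it is a multiple of one of $x_0,\dots,x_k$ or, when $k=2$, of some $x_0\pm x_1\pm x_2$. We show that there is a loop whenever $g_{k+1}$ is not exceptional.

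Fix $z_S$ such that $y_j\ne0$ for all $j\in S$, and such that $\gamma(z_S)\ne0$ unless $\gamma\equiv0$. By Lemma 6, $|g_{k+1}|$ has a strict local maximum on a regular analytic arc of a level curve of $(q_1,\dots,q_k)$.

Choose $r>0$ slightly below this maximum. There is then a compact subarc with $g_{k+1}^2>r^2$ in its interior and $g_{k+1}^2=r^2$ at its endpoints. By analyticity, the derivative of $g_{k+1}^2$ along the arc is nonzero at both endpoints. Over this subarc, the equation
$$y_{k+1}^2=g_{k+1}^2-r^2$$
defines a smooth circle on which $(q_1,\dots,q_{k+1})$ is constant and has rank $k+1$.

Lift the circle successively by $y_j=\sqrt{g_j^2+1}$ for $j=k+2,\dots,n$. Along the lifted circle, $q$ is constant. The matrix $Dq$ is block triangular there, and its diagonal blocks have full row rank. So the circle is a loop.

**Part (a).** The function $\gamma_2$ contains the additive term $-\mu_2$, while $x_0$ does not depend on $\mu_2$. So $\gamma_2\not\equiv0$ for almost all parameters. Then $k=1$, and $g_2=x_0+\gamma_2$ is not exceptional. Hence there is a loop whenever $n\ge2$.

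**Part (b): excluding the exceptional functions.** Now $g_j=m_j$. We claim that, for almost all parameters, $k<n$ implies that $m_{k+1}$ is not exceptional. For $k=1$, this follows as in part (a). Let $k\ge2$. By maximality of $k$, the function $m_{k+1}$ is not a multiple of $x_0$.

The exceptional functions lie on finitely many lines that do not depend on the weights into node $k+1$. If this node has at least two parents, almost all weights avoid these lines. If it has one parent, then $m_{k+1}$ is a multiple of a single variable $z_p$. It therefore suffices to check that each remaining exceptional direction involves at least two variables.

- For $2\le j\le k$, the function $x_j\propto y_j$ involves $z_j$ and its parents.
- For $k=2$, the function $x_0\pm x_1\pm x_2$ is a nonzero multiple of $z_2$ plus $(1\pm\theta_2^{-1})x_0\pm x_1$. The second summand is a nonzero function of the other variables.
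- It remains to consider $x_1$. It is the image of $x_0=m_2$ under the involution $a\mapsto a$, $b\mapsto-b$ of $\Pi=\operatorname{span}(z_1,m_1)$. This involution depends only on the parameters of node 1, and $\Pi$ contains at most two coordinate directions. If node 2 has at least two parents, almost all weights avoid their preimages. If node 2 has one parent, then $x_0\in\Pi$ is a multiple of $z_1$ or of $m_1$. The two diagonal forms in (7) then give $x_1\propto z_1-m_1$ or $x_1\propto y_1$, respectively. Both involve $z_1$ and $z_u$.

This proves the claim. For almost all parameters, the model is therefore identifiable exactly when $k=n$. Equivalently, $m_2\in\Pi$ and $m_3,\dots,m_n$ are multiples of $m_2$.

**Part (b): reading off the graph.** Two nonzero linear forms with independent generic coefficients are proportional exactly when both involve the same single variable. The condition $m_2\in\Pi$ says that $m_2-A_{21}z_1$ is a possibly zero multiple of $m_1$. Generically, this means
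$$\mathrm{pa}(2)=\{1\}\qquad\text{or}\qquad\mathrm{pa}(2)\setminus\{1\}=\mathrm{pa}(1)=\{u\}.$$

For $n=2$, these are exactly the three cases of the theorem. For $n\ge3$, the nodes $2,\dots,n$ must in addition have the same single parent. That parent is either node 1, which gives case 2, or $u$, which gives case 1. ∎
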